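# Goal-Oriented Quantization: High-Resolution Laws for Subanalytic and O-Minimal Goal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver has to minimize a goal function $f(x;g)$ over the decision $x$, knowing the parameter $g\in\mathbb R^p$ only through one of $M$ messages. Zou, Zhang, Lasaulce, Saludjian and Poor asked which properties of $f$ govern the least optimality loss $L_M$, and what happens when $f$ is not smooth. We give two answers, neither of which assumes continuity, convexity or a unique optimal decision.

First, a globally subanalytic goal splits the parameter space, outside a closed null set, into finitely many regions. Each region is described by an exponent $\lambda$, rational or infinite, and an integer $0\le k<p$. For any source density with compact support inside these regions, $L_M$ has the exact order $(M\log^kM)^{-1/\lambda}$ of the hardest region visited, provided that $0<\lambda<\infty$. Second, when the goal and the density are definable in an o-minimal structure and a moment condition holds, $L_M=M^{-\theta+o(1)}$ for some $\theta\in[0,\infty]$, with no support restriction. The exponent $\theta$ equals a sphere-covering bound and is computable for semialgebraic data with rational coefficients. In contrast, we exhibit an infinitely differentiable goal that has no exponent. The results are illustrated on resource allocation goals.

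## I. Introduction

When data are compressed so that a decision can be made, the number of bits required depends on the decision problem as much as on the data. Selecting the better of two channels takes one bit. Sharing power between them takes more and more bits as the tolerated loss decreases. A theory of goal-oriented quantization (GOQ) should predict this growth from the goal.

Zou et al. [1] modeled the goal by a generic function $f(x;g)$ and studied the optimality loss (OL) in the high resolution (HR) regime. In the vector case, assuming smooth goal and decision functions and Gersho's hypothesis, they bounded the OL between two multiples of $M^{-2/p}$. The lower multiple is zero when the decision has fewer coordinates than the parameter. They singled out as fundamental the link between the regularity of a goal and the hardness of quantizing its parameters. They also suggested that goals fall into hardness classes, and left non-smooth goals open. These questions are the subject of the present paper.

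Sharp HR results are known when the loss has a prescribed local shape. This is the case for powers of norms [2], [3], locally quadratic distortions [4], Bregman divergences [5], Carnot distances [6] and quadratic scheduling [7]. The more general bounds of [8], [9] rest on hypotheses about the measure of distortion balls, or on a metric. A goal function offers no such structure. The parameters for which a given decision is nearly optimal may form a thin shell, a cross or a disconnected set, and the best decision to put in a codebook may be optimal for no parameter. The classical converse, which divides the volume to be covered by the largest volume that one codeword covers (see, e.g., [14]), has no evident reason to be tight.

We show that this converse, suitably localized, is tight for goals that are tame in the sense of real geometry. There are three contributions.

1. For subanalytic goals it is tight up to a constant factor, for sources with compact support away from a null set (Theorem III.1). This yields a complete list of local hardness classes.
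2. For goals and densities definable in any o-minimal structure, under a moment condition, it is tight in the exponent (Theorem IV.1). The exponent therefore exists, and it is computable for semialgebraic data over $\mathbb Q$.
3. Smoothness alone does not give an exponent (Proposition IV.2).

The closest use of tame geometry that we know is by Maříková and Walsberg [10]. They determine the possible Hausdorff dimensions of definable metric spaces, which are rational or infinite in the subanalytic case. Their passage from volumes to coverings uses the metric. Volumes of order $\varepsilon^\lambda\log^k(1/\varepsilon)$ are central to Watanabe's singular learning theory [11], and Urdshals et al. [12] use them to build two-part codes for the Kullback–Leibler divergence. In quantization, o-minimality has served to prove convergence of Lloyd's algorithm [13]. The new step here is the passage from volumes to codebooks for an arbitrary tame loss. The volume asymptotics themselves are taken from [17]–[19].

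Sec. II sets up the problem. Sec. III classifies subanalytic goals, and Sec. IV establishes the general power law. Sec. V treats examples, and Sec. VI concludes. The proofs of the general results are in the appendices.

## II. Problem Formulation

Let $\mathcal G\subset\mathbb R^p$ be open and let $g\in\mathcal G$ have probability density function (p.d.f.) $\phi$. Let $\mathcal X\subset\mathbb R^d$ be nonempty, and let $f:\mathcal X\times\mathcal G\to\mathbb R$ be bounded below in $x$ for each $g$.

**Definition II.1.** The individual loss is $\ell(x;g)=f(x;g)-\inf_{x'}f(x';g)$. The least OL with $M$ messages is
$$L_M=\inf_{x_1,\dots,x_M\in\mathcal X}\int_{\mathcal G}\min_{m}\ell(x_m;g)\,\phi(g)\,\mathrm dg. \tag{1}$$

In [1] the receiver reconstructs a representative $z_m$ and applies an optimal decision function $\chi$. That problem is (1) for the goal $\tilde f(z;g)=f(\chi(z);g)$, $z\in\mathcal G$.

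**Definition II.2.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*, with the following properties. It contains the semialgebraic sets. It is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function, or a family of sets, is definable if its graph is.

Two structures matter most [15], [16]. The *subanalytic* one (always meant globally) is generated by polynomials and by analytic functions restricted to compact boxes. Adding the unrestricted exponential gives $\mathbb R_{\mathrm{an,exp}}$. The first contains all piecewise polynomial goals with semialgebraic pieces, including those with discontinuous penalties. The second contains all the goals of [1], as well as Gaussian and exponential densities. If $f$ is definable and attains its minima, then $\chi$ can be chosen definable, and $\tilde f$ is definable too. Both theorems below therefore apply to the receiver of [1].

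We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the maximum norm. Cubes are parallel to the axes, and $B(g,r)=\{y:\|y-g\|<r\}$. The symbols $\gtrsim$ and $\asymp$ denote comparison up to positive constant factors, as $\varepsilon\to0$ or $M\to\infty$.

**Definition II.3.** A decision $x$ *serves* $g$ at level $\varepsilon$ if $\ell(x;g)\le\varepsilon$. The *service volume* of a cube $B\subset\mathcal G$ is
$$W(B,\varepsilon)=\sup_{x\in\mathcal X}\big|\{g\in B:\ell(x;g)\le\varepsilon\}\big|.$$

If $\phi\ge a$ on a set $A\subset B$, counting volumes gives the sphere-covering bound
$$L_M\ge a\,\varepsilon\,\big(|A|-M\,W(B,\varepsilon)\big). \tag{2}$$

## III. Hardness Classes of Subanalytic Goals

### A. Exact order of the optimality loss

A *class* is a pair $(\lambda,k)$ with $\lambda$ a positive rational and $k\in\{0,\dots,p-1\}$, or one of the degenerate pairs $(0,0)$ and $(\infty,0)$. Its gauge is
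$$w(\varepsilon)=\varepsilon^\lambda\log^k(1/\varepsilon),$$
with $w=0$ if $\lambda=\infty$. A class is *harder* than another if its gauge is smaller near $0$.

**Theorem III.1.** *Let $f$ be subanalytic. There are disjoint open sets $\mathcal U_1,\dots,\mathcal U_J\subset\mathcal G$, whose complement $\Sigma$ in $\mathcal G$ is null, and classes $(\lambda_j,k_j)$ of strictly increasing hardness, with gauges $w_j$. They do not depend on $\phi$, and they have the following properties.*

*(a) $W(B,\varepsilon)\asymp w_j(\varepsilon)$ for every cube $B$ with closure in $\mathcal U_j$.*

*(b) For every compact $K\subset\mathcal U_j$ there are $c>0$ and probability measures $\nu_\varepsilon$ on $\mathcal X$ such that, for all small $\varepsilon$,*
$$\nu_\varepsilon\{x:\ell(x;g)\le\varepsilon\}\ge c\,w_j(\varepsilon)\quad\text{for almost every }g\in K. \tag{3}$$

*(c) Let $\phi$ be any p.d.f. that vanishes outside a compact subset of $\mathcal G\setminus\Sigma$, and let $j$ be the largest index with $\mathbb P(\mathcal U_j)>0$. If $0<\lambda_j<\infty$, then*
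$$L_M\asymp\big(M\log^{k_j}M\big)^{-1/\lambda_j}. \tag{4}$$
*If $\lambda_j=0$, then $L_M=0$ for large $M$. If $\lambda_j=\infty$, then $\inf_ML_M>0$. The lower bounds hold without the support condition.*

*Proof.* See Appendix B. ∎

The main point is (b). It says that the largest volume one decision can serve is available, up to a constant, evenly over $K$. The proof gives a design rule: draw a small cube at random, and add to the codebook a decision that nearly maximizes the volume served in that cube.

*Example.* The support condition cannot be dropped from the upper bound. Take $\mathcal X=\mathcal G=(0,1)$ and $f=\min\{1,(x-g)^2/g^4\}$. The class is $(1/2,0)$ everywhere, so (4) would give $M^{-2}$. Within $(s,2s)$, however, a decision has loss below $1$ on a set of length at most $8s^2$. For the uniform source, the choice $s=1/(16M)$ gives $L_M\ge1/(32M)$. Such sources are handled in Sec. IV.

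### B. Outage and variable-rate criteria

For two other usual criteria, the classes describe the HR regime with no support condition. Let $M(\varepsilon,\delta)$ be the least size of a codebook that serves $g$ at level $\varepsilon$ with probability at least $1-\delta$. Let $H(D)$ be the infimum of the output entropy over quantizers with OL at most $D$. Let $R(D)=\inf\{I(g;x):\mathbb E\,\ell(x;g)\le D\}$ be the rate-distortion function.

**Proposition III.2.** *Let $f$ be subanalytic, let $\phi$ be any p.d.f., and put $P_j=\mathbb P(\mathcal U_j)$.*

*(a) If $\sum_{i>j}P_i<\delta<\sum_{i\ge j}P_i$ and $\lambda_j<\infty$, then*
$$\log M(\varepsilon,\delta)=\lambda_j\log\tfrac1\varepsilon-k_j\log\log\tfrac1\varepsilon+O(1).$$

*(b) If $\mathcal X$ is compact, $\mathcal G$ is bounded and $f$ extends continuously to $\mathcal X\times\overline{\mathcal G}$, then*
$$\lim_{D\to0}\frac{R(D)}{\log(1/D)}=\lim_{D\to0}\frac{H(D)}{\log(1/D)}=\sum_jP_j\lambda_j .$$

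*Proof.* See Appendix C. ∎

## IV. A Power Law for Definable Goals and Sources

### A. Existence and characterization of the exponent

We now let the source reach the singularities of the goal and have unbounded support. We assume that, for some $x_0\in\mathcal X$ and $\tau>0$, the function $\ell_0=\ell(x_0;\cdot)$ satisfies
$$\mathbb E\Big[\ell_0(g)\big(1+\|g\|+\ell_0(g)+\phi(g)\big)^\tau\Big]<\infty. \tag{5}$$

Adding two coordinates turns the OL into a volume. Put
$$\Omega=\{(g,s,t):0<s<\phi(g),\ 0<t<\ell_0(g)\},\qquad \mathcal C(x)=\{(g,s,t)\in\Omega:\ell(x;g)\le t\}.$$
By Fubini's theorem,
$$\Big|\Omega\setminus\bigcup_{m=1}^M\mathcal C(x_m)\Big|=\mathbb E\min_{0\le m\le M}\ell(x_m;g). \tag{6}$$

Call a pair $(a,b)$ of positive numbers an *obstruction* if there is a definable family of sets $A_D\subset\Omega$ such that, for all small $D>0$,
$$|A_D|\ge D^a\quad\text{and}\quad\sup_x|A_D\cap\mathcal C(x)|\le D^b|A_D|.$$
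Choosing $D$ so that $MD^b=1/2$ and using (6), we see that an obstruction forces
$$L_M\ge\tfrac12(2M)^{-a/b}\quad\text{for all large }M. \tag{7}$$

**Theorem IV.1.** *Let $f$ and $\phi$ be definable in the same o-minimal structure, and assume (5). Then the limit*
$$\theta=\lim_{M\to\infty}\frac{\log(1/L_M)}{\log M}$$
*exists in $[0,\infty]$, and*
$$\theta=\inf\{a/b:(a,b)\text{ is an obstruction}\}, \tag{8}$$
*where $\inf\emptyset=\infty$.*

*Moreover, there is an algorithm that computes $1/(1+\theta)$ to any prescribed accuracy in the semialgebraic case. Its input is a rational $\tau$ satisfying (5), together with formulas with rational coefficients for $f$, for $x_0$ and for a positive multiple of $\phi$.*

*Proof.* See Appendix D. ∎

The exponent is unchanged by increasing affine transformations of $f$. It can thus be used to compare goals without the normalizing factors introduced in [1].

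### B. Smoothness is not sufficient

**Proposition IV.2.** *Let $g$ be uniform on $(0,1)^3$, let $x=(y,s)\in[-1,2]^3\times[0,1]$, and let*
$$f(y,s;g)=\big(\|y-g\|_2^2-e^{-1/s}\big)^2+e^{-(4+\sin\log s)/s},$$
*where both exponentials are $0$ at $s=0$. Then $f$ is $C^\infty$, and*
$$\liminf_{M\to\infty}\frac{\log(1/L_M)}{\log M}\le\frac32<\frac53\le\limsup_{M\to\infty}\frac{\log(1/L_M)}{\log M}.$$

*Proof.* See Appendix E. ∎

## V. Examples and Application to Resource Allocation

### A. Reading the class from the goal

By Theorem III.1, the order of the OL follows from a volume computation. Table I lists four cases.

| Subanalytic goal | Class | Order of $L_M$ |
|---|---|---|
| $\ell\asymp\lVert x-\chi(g)\rVert^2$, with $\chi$ of class $C^1$ and constant rank $\rho\ge1$ | $(\rho/2,0)$ | $M^{-2/\rho}$ |
| $\prod_{i=1}^{k+1}\lvert x_i-g_i\rvert^{1/\lambda}$, with $x,g\in(0,1)^p$ | $(\lambda,k)$ | $(M\log^kM)^{-1/\lambda}$ |
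| $t^\kappa+(\lVert y-g\rVert-t)^+$, with $x=(y,t)$, $t\ge0$ and $\kappa\ge2$ an integer | $(p/\kappa,0)$ | $M^{-\kappa/p}$ |
| The same goal, with decisions restricted to $\chi(z)=(z,0)$ | $(p,0)$ | $M^{-1/p}$ |

*Table I. Classes, and the resulting OL for sources as in Theorem III.1(c).*

The first row follows from the constant rank theorem. It explains why the lower bound of [1] vanishes when $d<p$: the true order is then smaller than $M^{-2/p}$.

The second row uses the fact that $\{u\in(0,1)^{k+1}:\prod u_i\le\zeta\}$ has volume of order $\zeta\log^k(1/\zeta)$. Every nondegenerate class therefore occurs. The degenerate classes are realized by $f=0$ and $f=\mathbf 1\{x\ne g\}$.

The last two rows describe a jointly convex goal in which a safety margin $t$ can be bought. The margin $t=\varepsilon^{1/\kappa}$ serves a ball of that radius, and no decision serves more than a ball of radius $\varepsilon^{1/\kappa}+\varepsilon$. A receiver that treats its reconstruction as exact buys no margin. Reconstructing and then optimizing can thus divide the exponent by an arbitrarily large factor.

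### B. Spectral efficiency and energy efficiency

Consider the two wireless goals of [1], with $S\ge2$ bands, independent exponential gains and the constraints $x_i\ge0$, $0<\sum x_i\le P$:
$$f^{\rm SE}=-\sum_i\log\Big(1+\frac{x_ig_i}{\sigma^2}\Big),\qquad f^{\rm EE}=-\frac{\sum_ie^{-c_0/(x_ig_i)}}{\sum_ix_i}.$$
Theorem IV.1 applies to both. Here the exponents can also be found by hand.

*Spectral efficiency.* Near $g=(1,\dots,1)$ the water-filling map $\chi$ has rank $S-1$, and strong convexity gives $\ell\ge c\|x-\chi(g)\|^2$. Hence $W=O(\varepsilon^{(S-1)/2})$ there.

For the upper bound, round $\chi(g)$ to multiples of $P/N$, preserving its sum and its zero entries, as is done in [7] for scheduling. The first-order term of the loss vanishes, so $O(N^{S-1})$ decisions give a loss $O(\|g\|^2N^{-2})$. Together with (2), this gives $L_M\asymp M^{-2/(S-1)}$.

*Energy efficiency.* The quantity $-f^{\rm EE}$ is an average of the terms $(g_i/c_0)u_ie^{-u_i}$, where $u_i=c_0/(x_ig_i)$, with weights proportional to $x_i$. It is therefore optimal to use only the best band $i$, with power $\min(c_0/g_i,P)$. When $g_i\ge c_0/P$, using the power $x_i$ instead costs $O((1/x_i-g_i/c_0)^2)$. Sending $i$ and a scalar quantization of $g_i$ gives $L_M=O(M^{-2})$ by [2], [3].

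Conversely, take a small cube on which band 1 is strictly best and $g_1>c_0/P$. There, $\ell\le\varepsilon$ forces $|u_1-1|=O(\sqrt\varepsilon)$. Hence $W=O(\sqrt\varepsilon)$, and $L_M\asymp M^{-2}$.

The results of [1] for one and two bands suggested that log-type goals are easier than exp-type goals. With three or more bands, the asymptotic ordering of these two goals is the opposite.

## VI. Conclusion

The regularity of the goal that yields a general HR law is tameness. Subanalytic goals have local hardness classes indexed by a rational power and a logarithmic power, apart from two degenerate cases. Definable goals and sources satisfying (5) always have an exponent, whereas smooth goals need not.

Several questions remain. We do not obtain the leading constant in (4). We do not prove that $\theta$ is rational, when it is finite, for semialgebraic sources that reach $\Sigma$ or the boundary of $\mathcal G$. Finally, the algorithm of Theorem IV.1 relies on quantifier elimination, and estimating the classes efficiently from data is open.

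## Appendix A: Tools from Tame Geometry

We use the following standard facts [15], [16].

- Sets described by first-order formulas in definable sets are definable, and they admit finite cell decompositions.
- Definable choices exist, including representatives for definable equivalence relations.
- A definable set with empty interior is null and nowhere dense. A definable function on an open set is $C^1$ outside such a set.
- In a definable family, subsets of a line have a bounded number of components, and functions of one variable have a bounded number of continuous monotone pieces. In particular, a definable property of $D>0$ either holds for all small $D$ or fails for all small $D$.
- Definable families have finite VC dimension.
- A positive subanalytic function of $\varepsilon$ is $\asymp\varepsilon^q$ for some rational $q$.

A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. Such a function is definable in $\mathbb R_{\mathrm{an,exp}}$. The next two results are needed only for Sec. III.

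**Fact 1** ([17], [18]). *The volume of the members of a subanalytic family of bounded sets is a constructible function of the parameters.*

**Fact 2** ([19, Corollary 1.1]). *Let $F(\varepsilon,x)\ge0$ be constructible. Suppose that, for all small $\varepsilon$, $F(\varepsilon,\cdot)$ is bounded and not identically zero. Then $\sup_xF(\varepsilon,x)\asymp\varepsilon^\lambda|\log\varepsilon|^k$ for some $\lambda\in\mathbb Q$ and $k\in\mathbb Z$.*

Volume need not be definable, so we use a definable substitute. A related one appears in [10]. For $A\subset[0,1]$ put $\beta(A)=|A|$. For $A\subset[0,1]^n$, with fibers $A_{y'}$ in the last coordinate, put
$$\beta(A)=\sup_{t>0}\,t\,\beta(E_t),\qquad E_t=\{y'\in[0,1]^{n-1}:|A_{y'}|\ge t\}.$$

**Lemma A.1.** *On a definable family, $\beta$ is a definable function of the parameters. Moreover $\beta(A)\le|A|$, and if $|A|>0$ then*
$$\beta(A)\ge\frac{c_n|A|}{\log^{n-1}(e/|A|)}.$$
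*In particular, if $0<s'<s$ and $D$ is small in terms of $n,s,s'$, then $\beta(A)\le D^s$ implies $|A|\le D^{s'}$.*

*Proof.* Fibers have boundedly many components, so their lengths are definable. Definability of $\beta$ follows by induction. So does the upper bound, since $t|E_t|\le|A|$.

Let $a=|A|>0$. Fibers shorter than $a/2$ carry volume at most $a/2$. The other lengths fall into $O(\log(e/a))$ dyadic ranges. Hence some $t\le1$ satisfies $t|E_t|\ge ca/\log(e/a)$. Then $\log(e/|E_t|)=O(\log(e/a))$, and the induction hypothesis for $E_t$ gives the lower bound. ∎

The next lemma is classical; see [22].

**Lemma A.2.** *For a definable family of subsets of a fixed bounded box, there is a constant $C$ such that every member containing no closed cube of side $\rho$ has volume at most $C\rho$.*

*Proof.* For a member $Z\subset\mathbb R^n$, put $Z_0=Z$ and $Z_i=\{y:y+[0,\rho]e_i\subset Z_{i-1}\}$. These sets form definable families. On each line in direction $e_i$, passing from $Z_{i-1}$ to $Z_i$ removes length at most $\rho$ from each of boundedly many intervals. Thus $|Z_{i-1}\setminus Z_i|=O(\rho)$. By hypothesis, $Z_n$ is empty. ∎

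## Appendix B: Proof of Theorem III.1

In this appendix, "definable" refers to $\mathbb R_{\mathrm{an,exp}}$.

**Step 1: every cube has a class.** Fix a cube $B\subset\mathcal G$. If $W(B,\varepsilon)=0$ for some $\varepsilon>0$, then by monotonicity the class is $(\infty,0)$. Otherwise, Facts 1 and 2 give $W(B,\varepsilon)\asymp\varepsilon^\lambda\log^k(1/\varepsilon)$ with $\lambda\in\mathbb Q$ and $k\in\mathbb Z$.

Rescale $B$ to the unit cube and replace volume by $\beta$ in the definition of $W$. The resulting function of $\varepsilon$ is subanalytic and positive, hence $\asymp\varepsilon^q$. Lemma A.1 gives
$$W/\log^{p-1}(1/\varepsilon)\lesssim\varepsilon^q\lesssim W.$$
It follows that $q=\lambda$ and $0\le k\le p-1$. Since $W$ is bounded, $\lambda\ge0$, and $k=0$ if $\lambda=0$.

**Step 2: the regions.** The relation $W(B,\cdot)\asymp W(B',\cdot)$ is a definable equivalence relation on cubes. By Step 1 it has countably many classes. A definable set of representatives is then countable, hence finite.

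As $r$ decreases, the class of $B(g,r)$ can only become harder. It is therefore constant for small $r$, and we call it the class of $g$. Let $\mathcal V_1,\dots,\mathcal V_J$ be the nonempty interiors of the sets of points of each class, ordered by hardness. They are definable and their union is dense in $\mathcal G$.

A cube with closure in $\mathcal V_j$ contains a cube of class $j$ and is covered by finitely many such cubes. Since $W$ is monotone and subadditive in its first argument, (a) holds in $\mathcal V_j$.

**Step 3: the served sets give maps close to the identity.** Fix $j$ with $\lambda_j<\infty$. Whenever $\overline B(g,r)\subset\mathcal V_j$, choose definably a decision $\xi_{r,\varepsilon}(g)$ such that the set
$$\mathcal S_{r,\varepsilon}(g)=\{y\in B(g,r):\ell(\xi_{r,\varepsilon}(g);y)\le\varepsilon\}$$
has volume at least $W(B(g,r),\varepsilon)/2$.

We parametrize this set $\mathcal S$ by its conditional quantiles [20]. Let $V_i(y_1,\dots,y_{i-1};s)$ be the volume of $\{(y_i,\dots,y_p):y\in\mathcal S,\ y_i\le s\}$. For $u\in(0,1)^p$ define successively
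$$T_i=\inf\{s:V_i(T_1,\dots,T_{i-1};s)\ge u_i\,V_i(T_1,\dots,T_{i-1};g_i+r)\},$$
with $T_i=g_i$ if the right-hand volume is zero. Call the resulting point $T_{r,\varepsilon}(g,u)$. It has three properties.

- If $|\mathcal S|>0$ and $u$ is uniform, then $T_{r,\varepsilon}(g,u)$ is uniform on $\mathcal S$.
- The displacement $h_{r,\varepsilon}(g,u)=T_{r,\varepsilon}(g,u)-g$ has norm at most $r$.
- $T$ is definable in $(r,\varepsilon,g,u)$. To see this, apply Fact 1 with the decision as a free parameter, and substitute $\xi$ afterwards.

Call $(g_0,r)$ *regular* if $\overline B(g_0,3r)\subset\mathcal V_j$ and there is a cube $B'\subset(0,1)^p$ with this property: for all small $\varepsilon$, every map $h_{r,\varepsilon}(\cdot,u)$ with $u\in B'$ is $\frac12$-Lipschitz on $B(g_0,2r)$. Let $\mathcal V_j'$ be the union of the cubes $B(g_0,r)$ over all regular pairs. This set is open and definable.

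We claim that $\mathcal V_j'$ is dense in $\mathcal V_j$. Take a cube $B_1$ with closure in $\mathcal V_j$, and let $r$ be small. On every line parallel to a coordinate axis, each component of $h_{r,\varepsilon}$ has boundedly many monotone pieces and is bounded by $r$. Hence, uniformly in $r$ and $\varepsilon$,
$$\int_{B_1\times(0,1)^p}\Big|\frac{\partial h_i}{\partial g_{i'}}\Big|\,\mathrm dg\,\mathrm du\le Cr\qquad(1\le i,i'\le p).$$

Let $E_{r,\varepsilon}\subset B_1\times(0,1)^p$ be the set of points near which $h_{r,\varepsilon}$ is $C^1$ and at which all these derivatives are at most $1/(2p)$ in absolute value. By Markov's inequality, $|E_{r,\varepsilon}|\ge|B_1|/2$ for small $r$. By Lemma A.2, $E_{r,\varepsilon}$ contains a cube of half-side $2\rho$, where $\rho>0$ depends on neither $r$ nor $\varepsilon$.

Now fix a small $r\le\rho/2$, and choose the center of this cube definably in $\varepsilon$. Being bounded and definable, the center converges as $\varepsilon\to0$, say to $(g_0,u_0)$. For all small $\varepsilon$ we then have
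$$B(g_0,\rho)\times B(u_0,\rho)\subset E_{r,\varepsilon}.$$
Thus $(g_0,r)$ is regular and $g_0\in B_1$, which proves the claim.

If $\lambda_j=\infty$, put $\mathcal V_j'=\mathcal V_j$. Fix any $x_0\in\mathcal X$, and let $\mathcal U_j$ be the set of points of $\mathcal V_j'$ near which $\ell(x_0;\cdot)$ is continuous. Then $\Sigma$ is definable with empty interior, so it is null.

**Step 4: proof of (b).** The case $\lambda_j=\infty$ is trivial. Otherwise, let $(g_0,r)$ be regular, let $\varepsilon$ be small, and drop the subscripts $r,\varepsilon$.

For $u\in B'$ and $y\in B(g_0,r)$, the map $g\mapsto y-h(g,u)$ is a contraction of $\overline B(y,r)$ into itself. Its fixed point satisfies $T(g,u)=y$. So $T(\cdot,u)$ is $\frac32$-Lipschitz on $B(g_0,2r)$, and its image contains $B(g_0,r)$. Consequently, for every Borel set $A\subset B(g_0,r)$,
$$|\{g\in B(g_0,2r):T(g,u)\in A\}|\ge(2/3)^p|A|. \tag{9}$$

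Divide $B(g_0,3r)$ into a finite grid of cubes of side $r$. Every $B(g,r)$ with $g\in B(g_0,2r)$ contains one of them. By (a), $|\mathcal S(g)|\ge c_1w_j(\varepsilon)$ uniformly in such $g$.

Let $\nu_\varepsilon$ be the law of $\xi(g)$ for $g$ uniform on $B(g_0,2r)$. By Fubini's theorem and (9),
$$
\begin{aligned}
\int_A\nu_\varepsilon\{x:\ell(x;y)\le\varepsilon\}\,\mathrm dy
&\ge(4r)^{-p}\int_{B(g_0,2r)}|\mathcal S(g)\cap A|\,\mathrm dg\\
&=(4r)^{-p}\int_{B(g_0,2r)}|\mathcal S(g)|\int_{(0,1)^p}\mathbf 1_A(T(g,u))\,\mathrm du\,\mathrm dg\\
&\ge(6r)^{-p}\,c_1\,|B'|\;w_j(\varepsilon)\,|A|.
\end{aligned}
$$
Since $A$ is arbitrary, (3) holds on $B(g_0,r)$. A compact $K\subset\mathcal U_j$ is covered by finitely many such cubes, and averaging their measures proves (b).

**Step 5: proof of (c).** Since $\mathbb P(\mathcal U_j)>0$, some cube $B$ with closure in $\mathcal U_j$ contains a set $A$ of positive volume on which $\phi$ is bounded away from zero. If $0<\lambda_j<\infty$, take $\varepsilon$ to be a small constant multiple of the right-hand side of (4). Then $MW(B,\varepsilon)\le|A|/2$, and (2) gives the lower bound. If $\lambda_j=\infty$, use (2) with a fixed $\varepsilon$ for which $W(B,\varepsilon)=0$. The support condition has not been used.

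Now let $\phi$ vanish outside a compact $K\subset\mathcal G\setminus\Sigma$, and write $w=w_j$, $\lambda=\lambda_j$. Each $K\cap\mathcal U_i$ is compact. Averaging over $i\le j$ gives measures that satisfy (3) for $\mathbb P$-almost every $g$ and all $\varepsilon\le\varepsilon_0$.

Suppose that $0<\lambda<\infty$. Decrease $\varepsilon_0$ so that $w(t)t^{-\lambda/2}$ is increasing on $(0,\varepsilon_0]$. Let $I$ be the largest integer with $2^I\varepsilon\le\varepsilon_0$. Form a codebook from $x_0$ and, for each $0\le i\le I$, from
$$N_i=\Big\lceil\frac{2(i+1)}{c\,w(2^i\varepsilon)}\Big\rceil$$
independent samples of $\nu_{2^i\varepsilon}$. Its size is $O(1/w(\varepsilon))$, because $w(2^i\varepsilon)\ge2^{i\lambda/2}w(\varepsilon)$ and $I=O(\log(1/\varepsilon))$.

Almost every $g$ is left unserved at level $2^i\varepsilon$ with probability at most $e^{-2(i+1)}$. The expected OL is therefore at most
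$$\varepsilon+\sum_{i<I}2^{i+1}\varepsilon\,e^{-2(i+1)}+e^{-2(I+1)}\sup_K\ell(x_0;\cdot)=O(\varepsilon).$$
Taking $\varepsilon$ to be a large constant multiple of the right-hand side of (4) makes the size at most $M$. This proves (4).

Suppose finally that $\lambda=0$. The sets $\{x:\ell(x;g)\le\varepsilon\}$ form a family of finite VC dimension, and for $\mathbb P$-almost every $g$ they have $\nu_\varepsilon$-measure at least $c$. By the net theorem [21], all members of measure at least $c$ are met by a set of $M_0$ points, where $M_0$ depends only on $c$ and the VC dimension. Hence $L_{M_0}\le\varepsilon$ for every small $\varepsilon$. ∎

## Appendix C: Proof of Proposition III.2

(a) Choose a compact $K\subset\bigcup_{i\le j}\mathcal U_i$ with $\mathbb P(K)>1-\delta$. By (3), a random codebook of size $\lceil C/w_j(\varepsilon)\rceil$ misses almost every point of $K$ with probability at most $e^{-cC}$. For a large constant $C$, some such codebook meets the constraint.

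Conversely, choose a compact $K\subset\bigcup_{i\ge j}\mathcal U_i$ with $\mathbb P(K)>\delta$. An admissible codebook serves a part of $K$ of probability at least $\mathbb P(K)-\delta$. Since $\phi$ is integrable, the volume of this part is bounded below by a positive constant. By Theorem III.1(a), each decision serves a volume $O(w_j(\varepsilon))$ of $K$. Hence $M(\varepsilon,\delta)\asymp1/w_j(\varepsilon)$.

(b) The modulus of continuity of $f$ is subanalytic, so $f$ is Hölder continuous. For some constant $A$ and all small $D$, a net of at most $D^{-A}$ points of $\mathcal X$ therefore serves every $g$ at level $D$. In particular, all the $\lambda_j$ are finite.

Fix $\delta\in(0,1)$. As in (a), a codebook of size $O(1/w_j(D))$ serves $\mathcal U_j$ at level $D$, except on a set of probability at most $\delta$. Use these $J$ codebooks where they succeed, and the net elsewhere. This gives
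$$R(D)\le H(D)\le\sum_jP_j\log\frac1{w_j(D)}+J\delta A\log\frac1D+O(1).$$

For the converse, put $\varepsilon=D^{1-\delta}$. Choose compact sets $K_j\subset\mathcal U_j$ on which $\phi$ is bounded, with $\mathbb P(K_j)\ge P_j-\delta$. Let $F(x,g)=\log(1/w_j(\varepsilon))$ if $g\in K_j$ and $\ell(x;g)\le\varepsilon$, and let $F=0$ otherwise. By Theorem III.1(a),
$$\sup_x\int e^{F(x,g)}\phi(g)\,\mathrm dg=O(1).$$
If $\mathbb E\ell\le D$, then $\mathbb P(\ell>\varepsilon)\le D^\delta$. The Donsker–Varadhan inequality yields
$$I(g;x)\ge\mathbb EF-O(1)\ge\sum_j(P_j-\delta-D^\delta)\log\frac1{w_j(\varepsilon)}-O(1).$$
Divide both bounds by $\log(1/D)$, let $D\to0$, and then let $\delta\to0$. ∎

## Appendix D: Proof of Theorem IV.1

We cover $\Omega$ in a bounded number of rounds. The scheme is reminiscent of parallel set-cover algorithms [23], and the point here is that what is passed from one round to the next remains definable.

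Unless stated otherwise, sets and maps belong to definable families indexed by $D$, and assertions hold for all small $D$. Constants may depend on the families but not on $D$. Fix an integer $q$ with $q\tau\ge2$, and let $\eta$ be the reciprocal of a positive integer.

**Lemma D.1.** *Let $A_D\subset(-D^{-q},D^{-q})^n$ be a definable family, and let $b$ be a positive integer. There are finitely many definable families of injective maps $\psi:(0,1)^n\to A_D$, called charts, whose images are disjoint and cover $A_D$ up to volume $O(D^b)$. Each chart has a rational number $\mu$, independent of $D$, such that*
$$D^\mu|E|\le|\psi(E)|\le D^{\mu-n\eta}|E|\quad\text{for all Borel }E\subset(0,1)^n. \tag{10}$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial, and slice by thickness as in [10]. By cell decomposition, $A_D$ is, up to a null set, a finite disjoint union of bands
$$\{(y',y_n):y'\in A_D',\ \alpha(y')<y_n<\alpha(y')+\Delta(y')\}.$$

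The part where $\Delta<D^{b+nq}$ has volume $O(D^b)$, and we discard it. Split the rest of the base into finitely many sets on which $D^{i\eta}\le\Delta<D^{(i-1)\eta}$, with $i\in\mathbb Z$. Apply the induction hypothesis to each of them, with $b+q$ in place of $b$. Since $\Delta\le2D^{-q}$, the volume lost is again $O(D^b)$.

Extend each chart $\psi'$ of the base by
$$\psi(v',v_n)=\big(y',\ \alpha(y')+v_n\Delta(y')\big),\qquad y'=\psi'(v').$$
Fubini's theorem gives (10) with $\mu=\mu'+i\eta$. ∎

From now on, $n=p+2$ and $\delta=(n+1)^2\eta$.

**Lemma D.2.** *For every rational $\gamma>\delta$, at least one of the following holds.*

*(i) The pair $(1+\delta,\gamma-\delta)$ is an obstruction.*

*(ii) For all small $D$, some codebook of size at most $D^{-\gamma-\delta}$ has OL at most $D$.*

*Proof.* Start from $A^{(0)}=\Omega\cap(-D^{-q},D^{-q})^n$. By (5) and Markov's inequality, $|\Omega|<\infty$ and $|\Omega\setminus A^{(0)}|=O(D^2)$.

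*One round.* Apply Lemma D.1 to $A^{(i)}$ with $b=2$. Discard the charts with $\mu\ge1+(n+1)\eta$, whose images have volume at most $D^{1+\eta}$. Consider a remaining chart $\psi$, with image $\mathcal P$, and put
$$r=D^{(n+1)\eta},\qquad Q_v=v+(0,r)^n\ \text{ for }v\in(0,1-r)^n,\qquad\mathcal C'(x)=\psi^{-1}(\mathcal C(x)).$$
The condition
$$\exists v\ \ \forall x:\quad\beta\big(\mathcal C'(x)\cap Q_v\big)\le D^\gamma \tag{11}$$
is definable in $D$. It therefore holds for all small $D$ or fails for all small $D$.

*Case 1: (11) holds.* Choose $v$ definably and put $A_D=\psi(Q_v)$. By Lemma A.1, $|\mathcal C'(x)\cap Q_v|\le D^{\gamma-\eta}$ for all $x$. By (10),
$$|A_D|\ge D^\mu r^n\ge D^{1+\delta},\qquad\frac{|A_D\cap\mathcal C(x)|}{|A_D|}\le\frac{D^{\gamma-(n+1)\eta}}{r^n}=D^{\gamma-\delta}.$$
So (i) holds, and we stop.

*Case 2: (11) fails.* Choose definably a decision $\xi(v)$ such that $\mathcal S_v=\mathcal C'(\xi(v))\cap Q_v$ satisfies $\beta(\mathcal S_v)>D^\gamma$. Then $|\mathcal S_v|>D^\gamma$ for every $v$. Define
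$$F_y=\{v:y\in\mathcal S_v\},\qquad Z=\{y\in(0,1)^n:\beta(F_y)<D^{\gamma+\eta}\}.$$
The set $Z$ is definable. By Lemma A.1, $|F_y|\le D^{\gamma+\eta/2}$ for all $y\in Z$.

Suppose that $Z$ contains a closed cube $Q'$ of side $2r$. The points $v$ with $Q_v\subset Q'$ have total volume $r^n$, so
$$r^nD^\gamma\le\int|\mathcal S_v\cap Q'|\,\mathrm dv=\int_{Q'}|F_y|\,\mathrm dy\le(2r)^nD^{\gamma+\eta/2}.$$
This is impossible for small $D$. Lemma A.2 then gives $|Z|=O(r)$, and (10) gives
$$|\psi(Z)|=O(D^{\mu-n\eta}r)=O(D^\eta)\,|\mathcal P|. \tag{12}$$

Draw $\lceil D^{-\gamma-2\eta}\rceil$ independent uniform points $v$, and add the decisions $\xi(v)$ to the codebook. Every $y\notin Z$ has $|F_y|\ge D^{\gamma+\eta}$, so $\psi(y)$ is left uncovered with probability at most $\exp(-D^{-\eta})$. Some outcome therefore covers $\mathcal P\setminus\psi(Z)$ up to volume $|\mathcal P|\exp(-D^{-\eta})$. We discard this uncovered part. The outcome need not be definable in $D$, since it plays no role in later rounds.

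*Iteration.* If Case 2 occurs for all the remaining charts, let $A^{(i+1)}$ be the union of their sets $\psi(Z)$. This is a definable family, and $|A^{(i+1)}|=O(D^\eta)|A^{(i)}|$ by (12).

If Case 1 never occurs, then after $1+1/\eta$ rounds the remaining volume is $O(D^{1+\eta})$. The total number of charts does not depend on $D$. The discarded volume is therefore also $O(D^{1+\eta})$, and the number of decisions used is $O(D^{-\gamma-2\eta})$. Add $x_0$ to the codebook. Since $\delta>2\eta$, identity (6) gives (ii). ∎

*Existence of the limit.* Let $\theta^*$ be the right-hand side of (8). By (7),
$$\limsup_{M\to\infty}\frac{\log(1/L_M)}{\log M}\le\theta^*.$$
The lower limit is nonnegative because $L_M\le\mathbb E\ell_0<\infty$. This settles the case $\theta^*=0$.

If $\theta^*>0$, take a rational $\gamma>1/\theta^*$. For small $\eta$ we have $\gamma>\delta$ and $(1+\delta)/(\gamma-\delta)<\theta^*$, so (i) is impossible. Then (ii), with $D=M^{-1/(\gamma+\delta)}$, shows that the lower limit is at least $1/(\gamma+\delta)$. Letting $\eta\to0$ and $\gamma\downarrow1/\theta^*$ proves that the limit exists and satisfies (8).

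*Computability.* Multiplying $\phi$ by a constant does not change $\theta$, and the argument never used $\int\phi=1$. For semialgebraic data over $\mathbb Q$, cell decomposition, definable choice and the truth of first-order sentences are all effective [24]. We can therefore construct the charts and the sets $Z$, and decide whether (11) holds for all small $D$. The random choices need not be made.

For given $(\gamma,\eta)$, the procedure thus terminates and certifies one of the inequalities
$$\frac1\theta\ge\frac{\gamma-\delta}{1+\delta},\qquad\frac1\theta\le\gamma+\delta.$$
Running it on a sufficiently long and fine grid of values of $\gamma$, with $\eta$ small, locates $1/(1+\theta)$ to any prescribed accuracy. ∎

## Appendix E: Proof of Proposition IV.2

Put $t(s)=e^{-1/s}$ and $b(s)=e^{-(4+\sin\log s)/s}$. All their derivatives tend to $0$ as $s\to0$, so $f$ is $C^\infty$. Since $f\ge0$ and $f(g,0;g)=0$, we have $\ell=f$. The function $t$ is increasing, and so is $b$, because
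$$(\log b)'=\frac{4+\sin\log s-\cos\log s}{s^2}>0.$$
The shell $\{z\in\mathbb R^3:|\,\|z\|_2^2-t|\le\sqrt\varepsilon\}$ has a volume that is nondecreasing in $t\ge0$, and of order $\sqrt{t\varepsilon}$ when $t\ge\sqrt\varepsilon$.

Let $s\to0$ along the values with $\sin\log s=-1$, and put $\varepsilon=b(s)$, so that $t(s)=\varepsilon^{1/3}$. A decision $(y,s')$ that serves any point at level $\varepsilon$ has $s'\le s$. It therefore serves a volume $O(\varepsilon^{2/3})$. By (2), $L_M\ge\varepsilon/2$ for some $M\asymp\varepsilon^{-2/3}$. The lower limit is thus at most $3/2$.

Now let $s\to0$ along the values with $\sin\log s=1$, and put $\varepsilon=b(s)$, so that $t(s)=\varepsilon^{1/5}$. For $y$ uniform on $[-1,2]^3$, the decision $(y,s)$ serves any given $g$ at level $2\varepsilon$ with probability at least $c\,\varepsilon^{3/5}$. Since $f$ is bounded, $M=\lceil c^{-1}\varepsilon^{-3/5}\log(1/\varepsilon)\rceil$ independent decisions give $L_M=O(\varepsilon)$. The upper limit is thus at least $5/3$. ∎
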